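# How many nodal solves does an auxiliary space preconditioner need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hiptmair–Xu preconditioner for lowest order facet elements in 3D, finite or virtual, solves six scalar elliptic problems on the nodal space. We show that three are enough, and we determine the least possible number in general. We consider $k$-forms, $0<k<n$, with natural boundary conditions, on quasi-uniform meshes of a contractible Lipschitz polytope in $\mathbb R^n$, under standard interpolation estimates. Among additive preconditioners with local smoothers and local transfer operators, the least number of nodal solves compatible with a bounded condition number is an algebraic invariant $m(n,k)$. It equals the Hiptmair–Xu count if and only if $k=1$. For $H^{\rm div}$ it lies between $n$ and $2n-1$, and it equals $n$ only for $n=3,7$. In 3D we also give a four-solve facet preconditioner that is uniform in a constant mass coefficient, and a five-solve one for essential boundary conditions.

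## 1. Introduction

Nodal auxiliary space preconditioners [12, 17] reduce problems in $H^{\rm curl}$ and $H^{\rm div}$ to smoothing steps and scalar elliptic problems. Boon and Nilsson [4] extended them to lowest order virtual elements, and identified the global nodal solves as the obstacle to a speed-up. On polytopal meshes these solves are large. A tiling by truncated octahedra has six nodes and seven facets per cell, so each scalar nodal system is almost as large as the facet system. The facet preconditioner contains six of them.

The number six comes from the decomposition [4, Cor. 3.12]
$$v_h=\tilde v_h+\operatorname{curl}\tilde p_h+\Pi^2\psi_h+\operatorname{curl}\Pi^1\phi_h .$$
Here $\psi_h$ and $\phi_h$ belong to the same vector nodal space. We ask whether they can be the same function and, more generally, how few nodal solves any such construction can use.

We prove that one may take $\phi_h=\psi_h$. Thus
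$$B=D^{-1}+\operatorname{curl}\,(D')^{-1}\operatorname{curl}^*+(\Pi^2+\operatorname{curl}\Pi^1)\,L^{-1}\,(\Pi^2+\operatorname{curl}\Pi^1)^* \tag{1.1}$$
is a uniform preconditioner, where $D,D'$ are diagonal and $L$ consists of three scalar nodal operators.

To our knowledge, the existing constructions all treat the two regular components separately. This includes the $H^{\rm div}$ solver of Kolev and Vassilevski [15]. It also includes the $n$-dimensional preconditioner of Gopalakrishnan, Neumüller and Vassilevski [11], who count $\binom{n+1}{k}$ scalar solves for $k$-forms. We know of no earlier lower bound.

Two ingredients have precedents outside preconditioning. Right inverses of $\operatorname{curl}+\lambda$ are known from the theory of force-free fields; see Delgado and Kravchenko [10]. Minimal sizes of elliptic systems have been tied to topology by Adams, Lax and Phillips [2] and, for Korn inequalities, by Cassese [6]. The topological theorems used in Section 6 are classical.

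Our main contributions hold in the setting of Section 2 and are as follows.

- Every pair of matrices satisfying an ellipticity condition yields a discrete regular decomposition and a uniform preconditioner (Theorems 3.4 and 4.1). The smallest such pair uses $m(n,k)$ nodal functions.
- No additive preconditioner with local smoothers and transfer operators is uniform with fewer than $m(n,k)$ nodal solves (Theorem 5.4). Its stencils and coefficients may vary arbitrarily with the position and the mesh.
- We compute $m(n,k)$ for $k=1,2$ and for all $n\le4$, and we bound it in general (Theorem 6.1).

| $(n,k)$ | (2,1) | (3,1) | (3,2) | (4,1) | (4,2) | (4,3) | (7,6) |
|---|---|---|---|---|---|---|---|
| Solves in [11, 12] | 3 | 4 | 6 | 5 | 10 | 10 | 28 |
| Minimum $m(n,k)$ | 3 | 4 | **3** | 5 | **7** | **7** | **7** |

In addition, Sections 4.2 and 4.3 treat large mass coefficients and essential boundary conditions for facet elements in 3D.

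Section 2 collects the known results that we use. Section 3 derives the decomposition and Section 4 the preconditioners. Section 5 proves the lower bound, Section 6 evaluates it, and Section 7 concludes.

## 2. Preliminaries and notation

### 2.1. Continuous function spaces

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded, contractible Lipschitz polytope. Let $\Lambda^l$ be the Euclidean space of alternating $l$-forms. We identify vectors with 1-forms and write $\iota_\xi$ for the adjoint of $\xi\wedge\cdot$. Set
$$V^l=\{v\in L^2(\Omega;\Lambda^l):dv\in L^2\},\qquad W^l=H^1(\Omega;\Lambda^l).$$
The $L^2$ and $H^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. For $n=3$, we have $V^1=H^{\rm curl}$ and $V^2=H^{\rm div}$. For $n=2$, facet elements are rotated 1-forms.

**Lemma 2.1** (Regular potentials [9]). *If $1\le l\le n$ and $v\in V^l$ satisfies $dv=0$, then $v=d\eta$ with $\eta\in W^{l-1}$ and $\|\eta\|_1\lesssim\|v\|$. Consequently, every $v\in V^l$ is of the form $z+d\phi$ with $\|z\|_1\lesssim\|dv\|$ and $\|\phi\|_1\lesssim\|v\|+\|dv\|$.*

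### 2.2. Discrete spaces

Let $V_h^l\subset V^l$ be a subcomplex on a quasi-uniform mesh of size $h\lesssim 1$. Each basis function is supported on boundedly many neighboring elements, and each element carries boundedly many basis functions. The nodal space $V_h^0$ includes the constants. Let $W_h^l=V_h^0\otimes\Lambda^l$, and let $\Pi^l:W_h^l\to V_h^l$ be the canonical interpolant. We use only the following properties.

**Assumption 2.2.** For $0\le l<n$:

1. If $v=\sum_iv_i\in V_h^l$ is the expansion into multiples of basis functions, then $\sum_i\|v_i\|_K^2\eqsim\|v\|_K^2$ on each element $K$. Moreover, $\|dv\|\lesssim h^{-1}\|v\|$.
2. For $u\in H^1(\Omega)$ there is $u_h\in V_h^0$ with $\|u-u_h\|+h\|u_h\|_1\lesssim h\|u\|_1$.
3. For $w\in W_h^l$, we have $\|w-\Pi^lw\|+h\|d\Pi^lw\|\lesssim h\|w\|_1$.
4. If $z\in W^l$ and $dz\in V_h^{l+1}$, there is $z_h\in V_h^l$ with $dz_h=dz$ and $\|z-z_h\|\lesssim h\|z\|_1$.

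For lowest order virtual elements on regular convex meshes with $n=2,3$, these properties are found in [4]:

- item 1 is Lemmas 2.5 and 2.7 and Corollary 4.3, with the nodal norm equivalence of [7, 14];
- item 2 is Lemma 3.10;
- item 3 is Theorems 3.6 and 3.9;
- item 4 is Lemma 3.3 and Theorem 3.6.

For Whitney forms on shape-regular simplicial meshes they hold in every dimension [11, Sections 2.3 and 3.2]. In that case $z_h$ is given by a bounded cochain projection [3, 8].

**Lemma 2.3** (Nodal projection). *There is a projection $Z$ of $L^2(\Omega)$ onto $V_h^0$ that enlarges supports by $O(h)$, is uniformly bounded in $L^2$ and in $H^1$, and satisfies $\|u-Zu\|\lesssim h\|u\|_1$.*

*Proof.* For the $i$-th basis function, choose an element $K_i$ on which its norm is largest. Define the $i$-th coefficient of $Zu$ as that of the $L^2(K_i)$-projection of $u$ onto $V_h^0|_{K_i}$. By item 1, this is a local $L^2$-bounded projection. With $u_h$ from item 2, the remaining bounds follow from $u-Zu=(I-Z)(u-u_h)$, from $Zu=u_h+Z(u-u_h)$, and from the inverse inequality. ∎

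We apply $Z$ componentwise and put $Q=\Pi^lZ$. By item 3,
$$\|u-Qu\|+h\|dQu\|\lesssim h\|u\|_1,\qquad u\in W^l. \tag{2.1}$$

### 2.3. Model problem

Fix $0<k<n$ and let $\mu>0$. We precondition the operator $A$ on $V_h^k$ by means of the operator $L$ on $[V_h^0]^m$, where
$$\|v\|_A^2=\mu^2\|v\|^2+\|dv\|^2,\qquad \|\psi\|_L^2=(1+\mu^2)\|\psi\|^2+\|\nabla\psi\|^2 .$$
Applying $L^{-1}$ amounts to $m$ scalar *nodal solves*. Our results are unaffected if $A$ or $L$ is replaced by a uniformly equivalent operator, such as its stabilized virtual element version.

Let $D$ be the diagonal of $A$, and let $D'$ be the diagonal of the Gram matrix of $\|p\|^2+\|dp\|^2$ on $V_h^{k-1}$. Bounded overlap and item 1 give
$$\|v\|_A\lesssim\|v\|_D\lesssim(\mu+h^{-1})\|v\|,\qquad \|dp\|\lesssim\|p\|_{D'}\lesssim h^{-1}\|p\|. \tag{2.2}$$
Hidden constants never depend on $h$ or $\mu$.

## 3. Regular decomposition with few nodal functions

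### 3.1. Elliptic pairs

We generate both regular components from one function $\psi$ with $m$ real components.

**Definition 3.1.** A pair of linear maps $M:\mathbb R^m\to\Lambda^k$ and $N:\mathbb R^m\to\Lambda^{k-1}$ is *elliptic* if, for every unit vector $\xi\in\mathbb R^n$,
$$\iota_\xi\alpha=0,\quad \iota_\xi\beta=0,\quad M^T\alpha+N^T\beta=0\qquad\Longrightarrow\qquad \alpha=0,\quad\beta=0 .$$
An elliptic pair is *nonresonant* if the symbol $\sigma(\zeta)=M+i\zeta\wedge N$ maps $\mathbb C^m$ onto $\Lambda^k\otimes\mathbb C$ for every $\zeta\in\mathbb R^n$. We let $m(n,k)$ be the least $m$ for which an elliptic pair exists.

The Hiptmair–Xu construction corresponds to $\mathbb R^m=\Lambda^k\times\Lambda^{k-1}$, with $M$ and $N$ the two projections.

**Lemma 3.2** (Inversion of the symbol). *For an elliptic pair, the set $\mathcal R$ of all $\zeta\in\mathbb R^n$ at which $\sigma(\zeta)$ is not onto is compact and has measure zero. On every closed set disjoint from $\mathcal R$, the equation $\sigma(\zeta)\psi=v$ has a solution with*
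$$(1+|\zeta|)\,|\psi|\lesssim|v|+|\zeta\wedge v| .$$

*Proof.* Write $\zeta=t\xi$ with $|\xi|=1$. Split forms orthogonally as $v=v'+v''$, where $v'=\iota_\xi(\xi\wedge v)$ and $v''=\xi\wedge\iota_\xi v$. For $t>0$ the equation is equivalent to
$$T_\xi\psi+(it)^{-1}(M\psi)''=v'+(it)^{-1}v'',\qquad T_\xi\psi:=(M\psi)'+\xi\wedge N\psi .$$
Every $k$-form can be written as $\alpha+\xi\wedge\beta$ with $\iota_\xi\alpha=0$ and $\iota_\xi\beta=0$, and $T_\xi^T$ maps it to $M^T\alpha+N^T\beta$. By ellipticity $T_\xi$ is onto. By compactness of the sphere, its right inverse is bounded uniformly in $\xi$.

For large $t$ we therefore obtain a solution with $|\psi|\lesssim|v'|+t^{-1}|v|$. Since $t|v'|=|\zeta\wedge v|$, this is the required bound.

Thus $\mathcal R$, which is the zero set of the polynomial $\det(\sigma\sigma^*)$, is bounded. It is therefore compact and null. On compact sets disjoint from $\mathcal R$, the pseudoinverse of $\sigma$ is bounded. ∎

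### 3.2. The continuous decomposition

The equation for $\psi$ may be resonant. However, $\psi$ is not subject to a boundary condition, and this lets us avoid the resonant frequencies.

**Lemma 3.3** (Continuous decomposition). *Let $(M,N)$ be elliptic and fix $\mu_1>0$. For $0<\mu\le\mu_1$, every $v\in V^k$ can be written as*
$$v=M\psi+\mu^{-1}d(N\psi),\qquad \psi\in[H^1(\Omega)]^m,\qquad\|\psi\|_L\lesssim\|v\|_A. \tag{3.1}$$
*The constant depends on $\mu_1$. For a nonresonant pair, (3.1) holds uniformly for all $\mu>0$.*

*Proof.* Take an open cube of side $\ell$ containing $\overline\Omega$. We first extend $v$ to a form $\bar v$ with compact support in the cube, such that $\mu\|\bar v\|+\|d\bar v\|\lesssim\|v\|_A$.

- ($\mu\le1$) Write $v=z+d\phi$ as in Lemma 2.1, and extend $z$ and $\phi$ in $H^1$.
- ($\mu>1$) Use a partition of unity and pull back by the bi-Lipschitz reflections across the local boundary graphs. This gives $\|\bar v\|\lesssim\|v\|$ and $\|d\bar v\|\lesssim\|v\|+\|dv\|$.

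Next, consider the shifted lattices $\Xi_\theta=\theta+(2\pi/\ell)\mathbb Z^n$. Let $\mu'\in[0,\mu_1]$. For almost every $\theta$, the lattice misses the compact null set $\{0\}\cup\mu'\mathcal R$. It then keeps a fixed positive distance from $\{0\}\cup\mu\mathcal R$ for all $\mu$ near $\mu'$.

By compactness of $[0,\mu_1]$, we can choose $\theta$ for each $\mu\in(0,\mu_1]$ so that
$$|\xi|\gtrsim1,\qquad\operatorname{dist}(\xi/\mu,\mathcal R)\gtrsim1\qquad\text{for all }\xi\in\Xi_\theta .$$
If $\mathcal R$ is empty, one $\theta$ serves for all $\mu>0$.

Expand $\bar v$ in the orthogonal basis $e^{i\xi\cdot x}$, $\xi\in\Xi_\theta$, with coefficients $\hat v(\xi)$. The coefficients of $d\bar v$ are $i\xi\wedge\hat v(\xi)$. Lemma 3.2 gives solutions of $\sigma(\xi/\mu)\hat\psi(\xi)=\hat v(\xi)$ with
$$(1+\mu+|\xi|)\,|\hat\psi(\xi)|\lesssim\mu|\hat v(\xi)|+|\xi\wedge\hat v(\xi)| .$$
By Parseval's identity, the real part of $\sum_\xi\hat\psi(\xi)e^{i\xi\cdot x}$ satisfies (3.1). ∎

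### 3.3. The main result

Define the transfer operator
$$\pi=\Pi^kM+\mu^{-1}d\,\Pi^{k-1}N:[V_h^0]^m\to V_h^k .$$

**Theorem 3.4** (Discrete decomposition). *Let $(M,N)$ and $\mu$ be as in Lemma 3.3, with $\mu h\le1$. For every $v_h\in V_h^k$ there are $\tilde v\in V_h^k$, $\tilde p\in V_h^{k-1}$ and $\psi_h\in[V_h^0]^m$ such that*
$$v_h=\tilde v+\mu^{-1}d\tilde p+\pi\psi_h,\qquad h^{-1}\|\tilde v\|+h^{-1}\|\tilde p\|+\|\psi_h\|_L\lesssim\|v_h\|_A .$$

*Proof.* Decompose $v_h$ by (3.1) and put $z=M\psi$. Since $dz=dv_h$ is discrete, item 4 of Assumption 2.2 gives $z_h\in V_h^k$ with $dz_h=dz$ and $\|z-z_h\|\lesssim h\|\psi\|_1$. By Lemma 2.1,
$$z-z_h=d\eta,\qquad\|\eta\|_1\lesssim h\|\psi\|_1 .$$

The potential $N\psi$ need not have a discrete derivative, so we correct it. Set $\phi=N\psi+\mu\eta$. Then $\|\phi\|_1\lesssim\|\psi\|_1$, because $\mu h\le 1$, and
$$\mu^{-1}d\phi=(v_h-z)+(z-z_h)=v_h-z_h\in V_h^k .$$
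A second application of item 4 gives $\phi_h\in V_h^{k-1}$ with $d\phi_h=d\phi$ and $\|\phi-\phi_h\|\lesssim h\|\psi\|_1$. In particular, $v_h=z_h+\mu^{-1}d\phi_h$.

Let $\psi_h=Z\psi$, so that $\|\psi_h\|_L\lesssim\|\psi\|_L$. Since $M$ and $N$ are constant, they commute with $Z$, and $\pi\psi_h=Qz+\mu^{-1}dQ(\phi-\mu\eta)$. Hence
$$v_h-\pi\psi_h=\underbrace{z_h-Qz+dQ\eta}_{=:\tilde v}+\mu^{-1}d\,(\underbrace{\phi_h-Q\phi}_{=:\tilde p}).$$
By (2.1) and the estimates above, $\|\tilde v\|+\|\tilde p\|\lesssim h\|\psi\|_1\lesssim h\|v_h\|_A$. ∎

## 4. Auxiliary space preconditioning

### 4.1. The general construction

With each pair we associate the preconditioner
$$B=D^{-1}+\mu^{-2}\,d\,(D')^{-1}d^*+\pi L^{-1}\pi^*, \tag{4.1}$$
where stars denote transposes. It contains $m$ nodal solves.

**Theorem 4.1** (Upper bound). *For an elliptic pair, $\kappa(BA)$ is bounded uniformly in $h$ and in $0<\mu\le\mu_1$, for each fixed $\mu_1$. For a nonresonant pair, it is bounded uniformly in $h$ and in all $\mu>0$.*

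*Proof.* By the auxiliary space lemma [12, Thm. 2.2], $\langle B^{-1}v,v\rangle$ is the minimum of $\|\tilde v\|_D^2+\|\tilde p\|_{D'}^2+\|w\|_L^2$ over all decompositions $v=\tilde v+\mu^{-1}d\tilde p+\pi w$. We compare this minimum with $\|v\|_A^2$.

1. *Continuity.* By (2.2), $\|\tilde v\|_A\lesssim\|\tilde v\|_D$ and $\|\mu^{-1}d\tilde p\|_A=\|d\tilde p\|\lesssim\|\tilde p\|_{D'}$. Item 3 and the inverse inequality give
$$\|\pi w\|_A\le\mu\|\Pi^kMw\|+\|d\Pi^kMw\|+\|d\Pi^{k-1}Nw\|\lesssim\mu\|w\|+\|w\|_1\lesssim\|w\|_L .$$
2. *Stability.* If $\mu h\le1$, combine Theorem 3.4 with (2.2). If $\mu h>1$, take $\tilde v=v$, for which $\|v\|_D\lesssim\mu\|v\|\le\|v\|_A$. ∎

### 4.2. Facet elements in 3D

We identify 1-forms and 2-forms with vectors. The conditions $\iota_\xi\alpha=0$ and $\iota_\xi\beta=0$ then mean that $\alpha$ is parallel to $\xi$ and $\beta$ is orthogonal to $\xi$.

**Corollary 4.2** (Three and four solves). *Let $n=3$ and $k=2$.*

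1. *With the three-component transfer operator $\pi\psi=\Pi^2\psi+\mu^{-1}\operatorname{curl}\Pi^1\psi$, the number $\kappa(BA)$ is bounded uniformly in $h$ and $0<\mu\le\mu_1$.*
2. *With the four-component transfer operator*
$$\pi(\psi,\vartheta)=\Pi^2(\psi+e_3\times\psi+\vartheta e_3)+\mu^{-1}\operatorname{curl}\Pi^1\psi,$$
*it is bounded uniformly in $h$ and in all $\mu>0$.*

*Proof.* In the first case, $\alpha+\beta=0$ and $\alpha\perp\beta$ imply $\alpha=\beta=0$, so the pair is elliptic.

In the second case, $M^T\alpha+N^T\beta=0$ includes the equation $\alpha-e_3\times\alpha+\beta=0$. Its inner product with $\alpha$ gives $\alpha=0$, and then $\beta=0$.

It remains to exclude resonance. Put $w=e_3+i\zeta$, so that $\sigma(\zeta)(\psi,\vartheta)=\psi+w\times\psi+\vartheta e_3$. If $u\in\mathbb C^3$ satisfies $u^T\sigma(\zeta)=0$, then $u_3=0$ and $u=w\times u$. Thus $u_1=-w_3u_2$ and $u_2=w_3u_1$. Since $\operatorname{Re}w_3=1$, we have $1+w_3^2\ne0$, and so $u=0$. Theorem 4.1 now applies in both cases. ∎

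For $\mu=1$, the first preconditioner is (1.1).

**Remark 4.3** (A model calculation). On the periodic unit cube, consider the continuous operator
$$(I+\operatorname{curl})(I-\Delta)^{-1}(I+\operatorname{curl})(I-\nabla\operatorname{div}).$$
Its eigenvalues are $1$ and $(1\pm|\xi|)^2/(1+|\xi|^2)$, with $\xi\in2\pi\mathbb Z^3$. Its condition number is $(2\pi+1)^2/(2\pi-1)^2\approx1.9$, against $1$ for the six-solve analogue. This calculation omits the discretization and the smoothers.

### 4.3. Essential boundary conditions

If $\psi$ vanishes on $\partial\Omega$, then $\psi+\operatorname{curl}\psi$ is orthogonal to $(\cos x_3,\sin x_3,0)$. The three-component decomposition therefore fails for Dirichlet nodal functions. One solve can still be saved.

In this subsection, all discrete spaces have vanishing boundary degrees of freedom, and Assumption 2.2 is read with $H^1_0$ in place of $H^1$. The cited results cover this case [4, 8].

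**Theorem 4.4** (Five solves). *Let $n=3$, $k=2$ and $\mu=1$, with essential boundary conditions. For*
$$\pi(\psi,\vartheta_2,\vartheta_3)=\Pi^2(\psi_1,\vartheta_2,\vartheta_3)+\operatorname{curl}\Pi^1\psi,$$
*the preconditioner (4.1) has $\kappa(BA)\lesssim1$.*

*Proof.* We use two facts from [9]. Divergence-free fields in $H_0^{\rm div}$ have vector potentials in $H_0^1$. For $s=0,1$, the divergence maps $[H_0^{s+1}]^3$ onto the functions of mean zero in $H_0^s$. Both statements come with norm bounds.

Given the first fact, the proofs of Theorems 3.4 and 4.1 carry over unchanged once (3.1) holds with all components in $H_0^1$.

Write $v\in H_0^{\rm div}$ as $z+\operatorname{curl}\phi$ with $z,\phi\in[H_0^1]^3$. Let $y_1$ be the multiple of a fixed bump function whose integral equals that of $z_1-\phi_1$. Choose $p,y_2,y_3\in H_0^2$ with
$$z_1-\phi_1-y_1=\partial_1p+\partial_2y_3-\partial_3y_2 .$$
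Put $y=(y_1,y_2,y_3)$ and $\psi=\phi+y+\nabla p\in[H_0^1]^3$. Then $v-\operatorname{curl}\psi=z-\operatorname{curl}y$ lies in $[H_0^1]^3$. Its first component is $\phi_1+y_1+\partial_1p=\psi_1$, and we let $\vartheta_2,\vartheta_3$ be the other two. All $H^1$ norms are bounded by a multiple of $\|v\|_A$. ∎

## 5. A lower bound for all local constructions

We return to natural boundary conditions, set $\mu=1$, and consider a sequence of meshes with $h\to0$. Forms $f\in L^2$ act as functionals on $V_h^k$.

**Definition 5.1.** A *local preconditioner with $m$ nodal solves* is a family of positive definite operators
$$B_h=R_h+\pi_hL^{-1}\pi_h^* .$$
Here $R_h:(V_h^k)'\to V_h^k$ is symmetric positive semidefinite, and $\pi_h:[V_h^0]^m\to V_h^k$ is linear over $\mathbb R$. We require numbers $r_h\to0$ such that $R_hf$ and $\pi_hw$ are supported within distance $r_h$ of the supports of $f$ and $w$, respectively.

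This class contains (4.1). It also allows block and polynomial smoothers, and transfer operators with arbitrary coefficients, as long as the diameter of the stencils tends to zero.

### 5.1. Two auxiliary results

The first lemma is a variant of Peetre's characterization of differential operators [16].

**Lemma 5.2** (Local operators). *Let $1\le l\le n$, and let $G:H^1(\Omega)\to V^l$ be bounded and linear, with $\operatorname{supp}Gu\subset\operatorname{supp}u$. There are $b\in L^2(\Omega;\Lambda^l)$ and $c\in L^2(\Omega;\Lambda^{l-1})$ such that*
$$Gu=ub+du\wedge c\qquad\text{for all }u\in C^\infty(\overline\Omega).$$

*Proof.* Put $b=G1$ and $a_i=Gx_i-x_ib$. These belong to $V^l$. For $y\in\Omega$, let $u_y$ be $u$ minus its linear Taylor polynomial at $y$.

Let $\chi_r$ be a standard cutoff that equals one on $B_r(y)$. On this ball $Gu_y=G(\chi_ru_y)$, so
$$\|Gu_y\|_{B_r(y)}+\|dGu_y\|_{B_r(y)}\lesssim\|\chi_ru_y\|_1=O(r^{1+n/2}).$$
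Hence $Gu_y$ and $dGu_y$ vanish at $y$ whenever $y$ is a Lebesgue point of $Gu$, $b$, the $a_i$ and their exterior derivatives.

The first statement gives $Gu=ub+\sum_i\partial_iu\,a_i$ almost everywhere. Applying this formula to $u_y$, the second gives $\sum_{i,j}\partial_i\partial_ju\;e_j\wedge a_i=0$. Thus $e_i\wedge a_j+e_j\wedge a_i=0$ for all $i,j$. Applying $\iota_{e_i}$ and summing over $i$, we find
$$(n-l+1)\,a_j=e_j\wedge\sum_i\iota_{e_i}a_i .$$
So $a_j=e_j\wedge c$, with $c$ independent of $j$. ∎

**Lemma 5.3** (Oscillating functionals). *For $F\in[L^2(\Omega)]^n$, $g\in L^2(\Omega)$ and $|\xi|=1$,*
$$\limsup_{t\to\infty}\ \sup_{\|u\|_1=1}\Big|\int_\Omega e^{it\xi\cdot x}(F\cdot\nabla u+gu)\Big|\le\|F\cdot\xi\| .$$

*Proof.* The supremum is Lipschitz in $(F,g)\in L^2$, uniformly in $t$. We may therefore assume that $F$ and $g$ are smooth and compactly supported.

The part of $F$ parallel to $\xi$ contributes at most $\|F\cdot\xi\|$. The part orthogonal to $\xi$ can be integrated by parts without differentiating the exponential, and this only changes $g$. The term with $g$ is $O(1/t)$, by integration by parts in the direction $\xi$. ∎

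### 5.2. Necessity of ellipticity

**Theorem 5.4** (Lower bound). *If $m<m(n,k)$, then every local preconditioner with $m$ nodal solves satisfies $\kappa(B_hA)\to\infty$ as $h\to0$.*

*Proof.* Suppose that $\kappa(B_hA)\le\kappa_0$ along a subsequence. We construct an elliptic pair with $m$ components. We pass to further subsequences without comment, and constants may depend on $\kappa_0$.

Rescale $B_h$ so that $\lambda_{\max}(B_hA)=1$. With $\|f\|_h$ the norm of $f$ dual to $\|\cdot\|_A$ on $V_h^k$,
$$\kappa_0^{-1}\|f\|_h^2\le(f,R_hf)+\sup_{w\ne0}\frac{(f,\pi_hw)^2}{\|w\|_L^2}\le\|f\|_h^2. \tag{5.1}$$
The upper bound implies $\|R_hf\|_A\le\|f\|$ and $\|\pi_hw\|_A\le\|w\|_L$.

Put $P_h=\pi_hZ$, and increase $r_h$ by $O(h)$ so that $P_h$ enlarges supports by at most $r_h$. By uniform boundedness we may assume convergence in the weak operator topology:
$$R_h\to R:L^2\to V^k,\qquad P_h\to P:[H^1(\Omega)]^m\to V^k .$$
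Neither limit enlarges supports. We write $\|P^*f\|_*=\sup_{\|\psi\|_1=1}|(f,P\psi)|$, and likewise for $P_h$. Real operators are extended complex linearly when needed.

*Step 1: the smoother disappears in the limit.* By locality, $R$ commutes with multiplication by indicator functions of cubes. By approximation, it commutes with multiplication by continuous functions. Hence
$$\|d(e^{it\xi\cdot x}Rf)\|=\|dR(e^{it\xi\cdot x}f)\|\le\|f\|\qquad\text{for all }t .$$
Letting $t\to\infty$ gives $\xi\wedge Rf=0$ for every $\xi$. Since $k<n$, we conclude that $R=0$, and so $(f,R_hf)\to0$.

*Step 2: the nodal term passes to the limit.* Fix $f\in C_c^\infty(\Omega;\Lambda^k)$. Let $g\in V^k$ be supported in a ball $B_r(y)\Subset\Omega$. Integration by parts gives
$$(n-k)\,(f(y),g)=-\big((x-y)\wedge f(y),dg\big).$$
Since $|f-f(y)|\le c_fr$ on the ball, it follows that $|(f,g)|\le c_fr^{1+n/2}\|g\|_A$.

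Take a partition of unity $\chi_i$ on balls of radius $r_h$, with bounded overlap and $|\nabla\chi_i|\lesssim r_h^{-1}$. Apply the last estimate to those $g=P_h(\chi_i\psi)$ whose supports meet that of $f$. There are $O(r_h^{-n})$ of them, and for small $h$ their balls lie inside $\Omega$. By Cauchy–Schwarz,
$$|(f,P_h\psi)|\le c_fr_h\Big(\sum_i\|\chi_i\psi\|_1^2\Big)^{1/2}\le c_f'\big(\|\psi\|+r_h\|\psi\|_1\big).$$
By Rellich's theorem, $\psi_h\rightharpoonup\psi$ in $H^1$ therefore implies $(f,P_h\psi_h)\to(f,P\psi)$. Applying this to maximizers gives
$$\limsup_{h\to0}\|P_h^*f\|_*\le\|P^*f\|_* .$$
Because $Z$ is a projection, the supremum in (5.1) is at most $\|P_h^*f\|_*^2$. With Step 1, we obtain $\limsup\|f\|_h\lesssim\|P^*f\|_*$.

For $z\in W^k$ and $\phi\in W^{k-1}$, test $f$ with $Qz+dQ\phi\in V_h^k$. By (2.1), this function has norm $\lesssim\|z\|_1+\|\phi\|_1$ and converges weakly to $z+d\phi$. Thus
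$$|(f,z+d\phi)|\lesssim\|P^*f\|_*\,(\|z\|_1+\|\phi\|_1), \tag{5.2}$$
with a constant independent of $f$. Splitting into real and imaginary parts extends (5.2) to complex forms, with the bilinear pairing.

*Step 3: the form of the limit.* Apply Lemma 5.2 to the columns of $P$ and of $dP$. For smooth $\psi$,
$$P\psi=\sum_{j=1}^m(d\psi_j\wedge N_j+\psi_jb_j),\qquad dP\psi=\sum_{j=1}^m(d\psi_j\wedge M_j+\psi_jb_j'),$$
with all coefficients in $L^2$. Let $M(x)$ and $N(x)$ be the matrices with columns $M_j(x)\in\Lambda^k$ and $N_j(x)\in\Lambda^{k-1}$.

*Step 4: ellipticity.* Fix $(\xi,\alpha,\beta)$ with $|\xi|=1$, $\iota_\xi\alpha=0$ and $\iota_\xi\beta=0$. Fix a real $\chi\in C_c^\infty(\Omega)$. Integration by parts shows that there is a smooth, compactly supported form $f_t$ with
$$(f_t,v)=\int_\Omega\chi e^{it\xi\cdot x}\big(\langle\xi\wedge\alpha,dv\rangle+\langle\xi\wedge\beta,v\rangle\big),\qquad v\in V^k .$$
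By Step 3, $(f_t,P\psi)$ is a sum of $m$ functionals of the kind in Lemma 5.3. Since $\iota_\xi(\xi\wedge\alpha)=\alpha$ and $\iota_\xi(\xi\wedge\beta)=\beta$, their coefficients satisfy
$$F_j\cdot\xi=\chi\big(\langle\alpha,M_j\rangle+\langle\beta,N_j\rangle\big).$$
Consequently, $\limsup_{t\to\infty}\|P^*f_t\|_*\lesssim\|\chi(M^T\alpha+N^T\beta)\|$.

Now use (5.2) with
$$z=(-it)^{-1}\chi e^{-it\xi\cdot x}\alpha,\qquad\phi=(-it)^{-1}\chi e^{-it\xi\cdot x}\beta .$$
As $t\to\infty$, its left side tends to $\|\chi\|^2(|\alpha|^2+|\beta|^2)$, and $\|z\|_1+\|\phi\|_1$ tends to $\|\chi\|(|\alpha|+|\beta|)$. Therefore
$$\|\chi\|\,(|\alpha|+|\beta|)\lesssim\|\chi(M^T\alpha+N^T\beta)\| .$$
Since $\chi$ is arbitrary, $|\alpha|+|\beta|\lesssim|M(x)^T\alpha+N(x)^T\beta|$ for almost every $x$.

The constant does not depend on $(\xi,\alpha,\beta)$. Choose a point $x$ at which the inequality holds for a countable dense set of admissible triples. By continuity it holds there for all of them. So $(M(x),N(x))$ is elliptic, and $m\ge m(n,k)$. ∎

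Together, Theorems 4.1 and 5.4 show that $m(n,k)$ is exactly the least number of nodal solves in a uniform local preconditioner.

## 6. The minimal number of solves

For $s=2^{4a+b}q$ with $q$ odd and $0\le b\le3$, let $\rho(s)=8a+2^b$ be the Radon–Hurwitz number. A bilinear map is *nonsingular* if it vanishes only when one of its arguments is zero. We use three classical results.

- The largest dimension of a space of real skew $s\times s$ matrices whose nonzero elements are all invertible is $\rho(s)-1$. The Radon–Hurwitz matrices attain this value, and Adams' theorem on vector fields gives the upper bound [1, 2].
- A nonsingular bilinear map $\mathbb R^s\times\mathbb R^s\to\mathbb R^s$ exists only for $s\in\{1,2,4,8\}$ [5].
- If a nonsingular bilinear map $\mathbb R^p\times\mathbb R^p\to\mathbb R^s$ exists, then $\binom sj$ is even for $s-p<j<p$ [13].

**Theorem 6.1** (Values of $m(n,k)$). *Let $0<k<n$.*

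1. *We have $\binom nk\le m(n,k)\le\binom nk+n-1$.*
2. *We have $m(n,1)=n+1$.*
3. *For $n\ge3$, we have $m(n,2)=\binom{n+1}2+1-\rho\big(2\lceil n/2\rceil\big)$.*
4. *We have $m(n,n-1)=n$ if and only if $n\in\{3,7\}$. Moreover, $m(n,n-1)=2n-1$ if $n$ is a power of two, and $m(n,n-1)=7$ for $4\le n\le7$.*

*In particular, $m(n,k)=\binom{n+1}k$ if and only if $k=1$.*

*Proof.* Add a unit vector $e_0$ orthogonal to $\mathbb R^n$, and identify $(\alpha,\beta)$ with the $k$-form $\omega=\alpha+e_0\wedge\beta$ on $\mathbb R^{n+1}$. Call $\omega\ne0$ *degenerate* if $\iota_\xi\omega=0$ for some nonzero $\xi\in\mathbb R^n$.

A pair is elliptic exactly when the map $T\omega=M^T\alpha+N^T\beta$ annihilates no degenerate form. Thus $\binom{n+1}k-m(n,k)$ is the largest dimension of a subspace that contains no degenerate form. We treat the four statements in turn.

1. For fixed $\xi$, the forms with $\iota_\xi\omega=0$ constitute a space of dimension $\binom nk$, on which $T$ must be injective. This gives the lower bound.

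   For the upper bound, consider the triples $(\xi,\omega,T)$ with $|\xi|=|\omega|=1$, $\iota_\xi\omega=0$ and $T\omega=0$. They form a manifold whose dimension is that of the space of maps $T$, plus $n+\binom nk-2-m$. For $m=\binom nk+n-1$, the projection of this manifold to the space of maps has measure zero. So almost every $T$ is elliptic.

2. Since $n\ge2$, every 1-form annihilates a nonzero vector of $\mathbb R^n$. So $T$ must be injective.

3. View $\omega$ and $\alpha$ as skew matrices. A singular skew matrix of even size has a kernel of dimension at least two.

   If $n$ is odd, such a kernel of $\omega$ meets $\mathbb R^n$ nontrivially. So $\omega$ is nondegenerate exactly when it is invertible.

   If $n$ is even, such a kernel of $\alpha$ meets $\beta^\perp$ nontrivially. So $\omega$ is nondegenerate exactly when $\alpha$ is invertible, and a subspace without degenerate forms projects injectively to its $\alpha$-components.

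   In both cases the largest dimension is $\rho(2\lceil n/2\rceil)-1$.

4. The Hodge star of $\mathbb R^{n+1}$ turns the condition $\iota_\xi\omega=0$ into $\xi\wedge\star\omega=0$, that is, into $\star\omega=\xi\wedge y$. Every plane in $\mathbb R^{n+1}$ meets $\mathbb R^n$ nontrivially. Hence elliptic pairs correspond to skew bilinear maps $S:\mathbb R^{n+1}\times\mathbb R^{n+1}\to\mathbb R^m$ that are nonzero on all linearly independent pairs.

   For such a map, $(x,y)\mapsto(x\cdot y,S(x,y))$ is nonsingular with values in $\mathbb R^{m+1}$. So $m=n$ forces $n\in\{3,7\}$. Conversely, $S(x,y)=\operatorname{Im}(\bar xy)$ on the quaternions and the octonions attains these values.

   If $n\ge2^r$, then $m\ge2^{r+1}-1$. Otherwise, restriction and inclusion would give a nonsingular map with $p=2^r+1$ and $s=2^{r+1}-1$, although $\binom{s}{2^r}$ is odd.

   For $n=2^r$, this bound matches the upper bound in statement 1. For $4\le n\le7$, it is attained by restricting the octonion map.

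Finally, for $2\le k<n$ we have $\binom{n+1}k-\binom nk=\binom n{k-1}\ge n$. Statement 1 then gives $m(n,k)<\binom{n+1}k$. ∎

## 7. Conclusion

Under Assumption 2.2 and with natural boundary conditions, we have determined how many nodal solves a uniform, additive, local preconditioner needs. For edge elements, and for facet elements in 2D, the Hiptmair–Xu construction is already minimal. For facet elements in 3D, half of its nodal solves can be removed by adding its two transfer operators, and no further reduction is possible. In 4D, the ten solves for 2-forms and for 3-forms reduce to seven.

The lower bound does not cover multiplicative or nonsymmetric combinations of the solves. We have not shown that four solves are necessary for uniformity in all $\mu$, or that five are necessary under essential boundary conditions. Finally, we report no computations, and the effect of the reduction on total solution time remains to be measured.
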